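\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\SubOpt}{\mathrm{SubOpt}}

\title{The Exact Minimax Rate of Assortment Learning\\ from Observational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of offline assortment optimization under the Multinomial Logit (MNL) model up to absolute constants. Suppose there are $N$ items, the capacity is $K\ge2$, attractions are at most $V\ge1$, and each optimal item appears at least $\nu$ times in the data. The best sub-optimality gap attainable with probability $1-\delta$ is of order
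\[
\min\Big\{1,\sqrt{KV\log(1/\delta)/\nu}\Big\}+\tfrac{N-K}{N}\min\Big\{1,\sqrt{KV\log\tbinom NK/\nu}\Big\}.
\]
A polynomial-time algorithm, Validated Rank-Breaking (VRB), attains this rate without knowing $V$ or $\nu$ and without a burn-in. This improves the bound $KV\sqrt{\log(N/\delta)/\nu}$ of Han, Zhong, Lu, Blanchet and Zhou. Without a capacity constraint the gain is a factor of at least $\sqrt N$, and their algorithm provably loses this factor. VRB is also optimal, up to logarithms, for every profile of unequal item counts. A companion algorithm handles sequentially collected data and has a $V$-free guarantee under uniform rewards.
\end{abstract}

\section{Introduction}

A seller who can display at most $K$ of $N$ products would like to choose the display from past sales records, without running new experiments. Under the MNL model, Dong et al.~\cite{dong} showed how to do this when the optimal assortment itself is frequent in the records. Han et al.~\cite{han} weakened the requirement to \emph{optimal item coverage}: each optimal item appears at least $\nu$ times, in arbitrary company. After a burn-in, their Pessimistic Rank-Breaking (PRB) algorithm has a sub-optimality bound with leading term
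\begin{equation}\label{eq:old}
(1+V)K\sqrt{\log(N/\delta)/\nu}.
\end{equation}
They also prove a lower bound of order $K/\sqrt\nu$, and this rate remains the benchmark in later work~\cite{lu,zhang}. That lower bound, however, uses $N\ge5K$, $V=1$ and equally covered items, and it contains no logarithm. This leaves the following question:
\begin{center}
\textit{What is the exact statistical limit of offline MNL assortment optimization,\\ and does PRB reach it?}
\end{center}

We answer it by separating two tasks. One is to estimate the optimal revenue, which is the threshold below which an item should not be offered. The other is to select $K$ items among those above the threshold. PRB pays an item-by-item penalty in both tasks, although only the second requires it.

\paragraph{Sufficiency.} VRB selects candidate assortments on half of the data and tests a revenue threshold for each on the other half. It attains the rate displayed in the abstract (Theorem~\ref{thm:upper}). Table~\ref{tab} shows the main special cases.

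\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Upper bound \cite{han} & Lower bound \cite{han} & This paper (both bounds)\\ \hline
$N\ge5K$ & $KV\sqrt{\log(N/\delta)}$ & $K$ & $\sqrt{KV\,[K\log(N/K)+\log(1/\delta)]}$\\
$N=K+m$, $1\le m\le K$ & $KV\sqrt{\log(N/\delta)}$ & --- & $\sqrt{V\,[\frac{m^3}{K}\log\frac{eK}{m}+K\log(1/\delta)]}$\\
$N=K$ & $NV\sqrt{\log(N/\delta)}$ & --- & $\sqrt{NV\log(1/\delta)}$\\
Uniform reward, $N\ge5K$ & $V\sqrt{K\log(N/\delta)}$ & $\sqrt K$ & $\sqrt{K\log(N/K)+\log(1/\delta)}$\\ \hline
\end{tabular}
\caption{Order of the coefficient of $\nu^{-1/2}$ for large $\nu$. In the last row, our upper bound has an additional $\log\log\nu$ term under the square root.}\label{tab}
\end{table}

\paragraph{Necessity.} Theorem~\ref{thm:lower} matches the rate for all $2\le K\le N$, $V\ge1$, $\nu\ge1$ and $\delta\le1/20$. Proposition~\ref{prop:prb} shows that no better analysis of PRB can reach it.

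These results have three consequences for data collection. We state them for $V=1$ and constant $\delta$.
\begin{enumerate}
\item Without a capacity constraint, accuracy $\epsilon$ requires $\Theta(N/\epsilon^2)$ appearances of each optimal item, whereas \eqref{eq:old} asks for $N^2\log N/\epsilon^2$.
\item A capacity constraint does not change the worst-case rate until $N-K$ reaches order $(K^2/\log K)^{1/3}$.
\item The least covered optimal item does not determine the rate. For $N\ge2K$ and large counts $n_i$, the rate is $\sqrt{K/\min_i n_i}+\sum_i n_i^{-1/2}$ up to logarithms, where $i$ ranges over the optimal items. This can be smaller than $K/\sqrt{\min_i n_i}$ by a factor $\sqrt K$.
\end{enumerate}

\section{Related Work}

\paragraph{Learning in Assortment Optimization.} The closest work is~\cite{han}. It has been extended to robust objectives~\cite{lu}, and to linear MNL models and pricing~\cite{hanlin,zhang}. The bound of~\cite{zhang} is a sum of item-wise uncertainties and reduces to $K/\sqrt\nu$ under balanced coverage. The framework of~\cite{dong2} allows general choice models but needs the whole optimal assortment to be covered.

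Several of our ingredients come from the online literature. The threshold reformulation is standard~\cite{rus}. Counting purchases between no-purchase events is due to Agrawal et al.~\cite{agrawal}. Saha and Gaillard~\cite{saha} use rank-breaking to avoid repeating an assortment. Chen, Wang and Zhou~\cite{cwz} exploit the one-dimensional structure of the unconstrained online problem to obtain regret independent of $N$; our result for $K=N$ is an offline counterpart.

\paragraph{Offline Decision-Making and Pessimism Principle.} Pessimistic algorithms need coverage only of an optimal policy~\cite{jin,rash}. VRB combines this principle with classical hold-out validation, and charges one penalty to a whole assortment in its validation step.

\section{Problem Formulation}

\paragraph{Assortment Optimization with the MNL Model.} Item $i\in[N]$ has a known reward $r_i\in[0,1]$ and an unknown attraction $v_i\in[0,V]$, where $V\ge1$. For any vector $x$, write $x(T)=\sum_{i\in T}x_i$. A customer offered $S$ buys $i\in S$ with probability $v_i/(1+v(S))$, and otherwise takes the no-purchase option $0$. The expected revenue is $R(S)=\sum_{i\in S}r_iv_i/(1+v(S))$. Let $S^\star$ be any maximizer subject to $|S|\le K$. Put $\theta^\star=R(S^\star)$ and $\SubOpt(S)=\theta^\star-R(S)$. We use throughout
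\[
m=\min\{K,N-K\},\qquad \rho=m/K,\qquad H=m\log(eN/m),
\]
with $H=0$ if $m=0$. Then $\rho\asymp(N-K)/N$ and $H\asymp\log\binom NK$. At most $e^H$ subsets of $[N]$ have size at most $m$, and $H\ge\log N$ when $m\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

\paragraph{Offline Learning.} The data are pairs $(S_k,i_k)_{k\le n}$ of assortments and choices, with $|S_k|\le K$. Unless stated otherwise, the choices are independent given all the assortments, as in~\cite{zhang}, and we treat the assortments as fixed. Han et al.\ also mention logs produced by an online process. We call data \emph{sequential} if $S_k$ may depend on earlier rounds and $i_k$ follows the MNL law given $S_k$ and the past. Theorem~\ref{thm:seq} covers this case.

Let $n_i=\sum_k\one\{i\in S_k\}$. Let $n_{(1)}\le n_{(2)}\le\cdots$ be the sorted counts of the items of $S^\star$, with $n_{(k)}=\infty$ for $k>|S^\star|$. A \emph{coverage profile} is a vector $\bm\nu$ of integers $1\le\nu_1\le\dots\le\nu_K$. Its class consists of all instances $(r,v,S_1,\dots,S_n)$, of any length, in which some optimal assortment has $n_{(k)}\ge\nu_k$ for all $k\le K$. Let $\mathfrak M_\delta(\bm\nu)$ be the infimum of those $\epsilon$ for which some randomized algorithm has $\PP(\SubOpt>\epsilon)\le\delta$ on the whole class. We write $\mathfrak M_\delta(\nu)$ for the constant profile, which is optimal item coverage.

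\section{Algorithms and Theoretical Results}

\subsection{Validated Rank-Breaking}

\paragraph{Stopped Rank-Breaking.} Let $Z_i$ be the number of rounds in which $i$ is offered and nothing is bought. Let $X_i(h)$ be the number of purchases of $i$ before the $h$-th such round, or all its purchases if $Z_i<h$. We estimate $v_i$ by $X_i(h)/h$ and call $h$ the \emph{horizon}. Estimates of different items are dependent because they share no-purchase events. The next lemma, proved in Appendix~\ref{app:conc}, shows that their weighted sums still concentrate as independent sums do.

\begin{lemma}\label{lem:conc}
Let the data be sequential. Fix $T\subseteq[N]$, weights $a_i\in[0,1]$ and integer horizons $h_i\ge h>0$ for $i\in T$. Put
\[
w_i=a_iv_i,\qquad \widehat w_i=a_iX_i(h_i)/h_i,\qquad \xi=\sum_{i\in T}\big(\widehat w_i-w_i\min\{1,Z_i/h_i\}\big).
\]
If $w(T)\le2$, then $\E\xi=0$, and for $|\lambda|\le h/8$, $x>0$ and either sign,
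\begin{equation}\label{eq:mgf}
\E e^{\lambda\xi}\le\exp\Big(4\lambda^2\sum_{i\in T}\frac{w_i}{h_i}\Big),\qquad
\PP\Big(\pm\xi>4\sqrt{w(T)x/h}+8x/h\Big)\le e^{-x}.
\end{equation}
For any value of $w(T)$, each of the following holds with probability at least $1-e^{-x}$:
\begin{align}
w(T)\le2&\implies\sqrt{\widehat w(T)}\le\sqrt{w(T)}+3\sqrt{x/h},\label{eq:U}\\
Z_i\ge h_i\ \ \forall i\in T&\implies\sqrt{\widehat w(T)}\ge\sqrt{\min\{w(T),2\}}-6\sqrt{x/h}.\label{eq:L}
\end{align}
\end{lemma}

\paragraph{Selection and Validation.} For a threshold $\theta$, let $w_i^\theta=(r_i-\theta)_+v_i$ and $S^\theta=\{i\in S:r_i>\theta\}$. Then
\begin{equation}\label{eq:id}
\big(R(S^\theta)-\theta\big)\big(1+v(S^\theta)\big)=w^\theta(S)-\theta .
\end{equation}
So the claim $R(S^\theta)\ge\theta$ can be tested through a single weighted sum. Algorithm~\ref{alg} runs this test for a short list of candidates at each accuracy $\eta$ and threshold $\theta$. Poorly covered items are left out of the test but are kept in the output.

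\begin{algorithm}[h]
\caption{Validated Rank-Breaking (VRB)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} data, $r$, $K$, $\delta$. Set $\ell=\lceil\log(20N/(K\delta))\rceil$ and $L=\ell+\log N$.
\STATE Assign each round to fold $A$ or $B$ by an independent fair coin. Superscripts indicate the fold.
\STATE Set $h_i=\max\{1,\lceil Z_i^A/4\rceil\}$ and $\widehat v_i=X_i^B(h_i)/h_i$. Let $u_i$ be the largest power of two at most $\max\{1,Z_i^A\}$.
\FOR{$\eta\in\{2^{-1},2^{-2},\dots\}$ with $t_\eta:=320\ell/\eta^2\le n$, and $\theta\in\eta\mathbb Z\cap[0,1]$}
\STATE Set $\tau=16(t_\eta+L)$, $s=\lceil\tau+\rho H/\eta^2\rceil$, $a_i=(r_i-\theta)_+$, and
\[
I_i=\frac{a_iX_i^A(s)}{s}\one\{Z_i^A\ge s\},\qquad
J_i=\bigg(\sqrt{\frac{a_iX_i^A(u_i)}{u_i}}-3\sqrt{\frac L{u_i}}\bigg)_+\one\{Z_i^A\ge\tau\}.
\]
\STATE List $\ell+3$ sets of size exactly $K$: the top $K$ items by $r$, by $I$ and by $J$ (ties broken by index), and $\ell$ independent uniformly random sets.
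\STATE For each listed $S$, accept $(\eta,\theta,S)$ if $\sum_{i\in S:\,h_i\ge t_\eta}a_i\widehat v_i\ge\theta+\eta$.
\ENDFOR
\STATE Output $\widehat S=S^\theta$ for an accepted triple with the largest $\theta-\eta$, or $\emptyset$ if there is none.
\end{algorithmic}
\end{algorithm}

There are $O(\sqrt n)$ pairs $(\eta,\theta)$, so VRB runs in polynomial time.

\subsection{Theoretical Results}

\begin{theorem}[Sub-Optimality Gap of VRB]\label{thm:upper}
For $\delta\in(0,1)$, with $\ell$ and $L$ as in Algorithm~\ref{alg}, define
\[
\epsilon_0=\sqrt{\frac{KV\ell}{n_{(1)}}},\qquad
\epsilon_1=\rho\sqrt{\frac{KVH}{n_{(1)}}},\qquad
\epsilon_2=\sum_{k=1}^m\bigg(\sqrt{\frac{\rho VL}{n_{(k)}}}+\frac{mVL}{n_{(k)}}\bigg).
\]
With probability at least $1-\delta$,
\[
\SubOpt(\widehat S)\lesssim\epsilon_0+\min\{\rho,\epsilon_1,\epsilon_2\}.
\]
If at most $K$ items have $r_i>\theta^\star$, the second term can be dropped.
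\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first term is the cost of finding the threshold, and the second is the cost of selection. For $\delta\le1/2$ the bound is always $O(K\sqrt{V\log(N/\delta)/n_{(1)}})$, so it is never of larger order than \eqref{eq:old}.

The gain can be polynomial even when $N\ge5K$ and $V=1$. Suppose $\sqrt K$ optimal items appear $\nu\ge K^2$ times and the others appear $K\nu$ times. Then Theorem~\ref{thm:upper} gives $\widetilde O(\sqrt{K/\nu})$. The bound \eqref{eq:old} gives $\widetilde O(K/\sqrt\nu)$, and the finer quantity $(K\sum_{i\in S^\star}1/n_i)^{1/2}$ in its proof is of order $K^{3/4}/\sqrt\nu$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $2\le K\le N$, $V\ge1$ and $\delta\le1/20$. For every profile $\bm\nu$ and integer $\nu\ge1$,
\begin{align}
\mathfrak M_\delta(\bm\nu)&\gtrsim\min\big\{1,\sqrt{KV\log(1/\delta)/\nu_1}\big\},\label{eq:lb1}\\
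\mathfrak M_\delta(\nu)&\gtrsim\rho\min\big\{1,\sqrt{KVH/\nu}\big\},\label{eq:lb2}\\
\mathfrak M_\delta(\bm\nu)&\gtrsim\min\big\{\rho,\ j\sqrt{\rho V/\nu_j}+jmV/\nu_j\big\}\qquad(1\le j\le m).\label{eq:lb3}
\end{align}
If $N\ge2K$, the minimax gap over the subclass with $r\equiv1$ and constant profile $\nu$ is $\gtrsim\min\{1,\sqrt{(H+\log(1/\delta))/\nu}\}$.
\end{theorem}

The proof is in Section~\ref{sec:lower}. Together, the two theorems determine the statistical limit.

\begin{corollary}[Exact Minimax Rate]
For $2\le K\le N$, $V\ge1$, $\nu\ge1$ and $\delta\le1/20$,
\[
\mathfrak M_\delta(\nu)\asymp\min\bigg\{1,\sqrt{\frac{KV\log(1/\delta)}\nu}\bigg\}+\frac{N-K}N\min\bigg\{1,\sqrt{\frac{KV\log\binom NK}\nu}\bigg\},
\]
and VRB attains this rate. For every profile $\bm\nu$, VRB is within a factor $O(\log(N/\delta)\log(eK))$ of $\mathfrak M_\delta(\bm\nu)$.
\end{corollary}

\begin{proof}
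The gap is at most $1$, and $\ell\lesssim\log(1/\delta)+\log(N/K)$. If $N\le2K$, then $\ell\lesssim\log(1/\delta)$. Otherwise $\rho=1$ and $\log(N/K)\le H$. In both cases Theorem~\ref{thm:upper} matches \eqref{eq:lb1} and \eqref{eq:lb2}. For general profiles, compare $\epsilon_0$ with \eqref{eq:lb1}, and compare $\epsilon_2$ with \eqref{eq:lb3} using $\sum_{k\le m}x_k\le\log(eK)\max_{j\le m}jx_j$.
\end{proof}

A new algorithm is needed for this rate, as the next result shows (Appendix~\ref{app:prb}).

\begin{proposition}[PRB Is Not Minimax Optimal]\label{prop:prb}
Let $K=N$ be even, $V=1$ and $\delta\le1/e$. For all large $n$ there is an instance, with $S_k=[N]$ in every round, on which PRB has gap at least $N/(48\sqrt n)$ with probability at least $1/2$.
\end{proposition}

On the same instance, VRB has gap $O(\sqrt{N\log(1/\delta)/n})$ with probability $1-\delta$.

\paragraph{Sequential Data and Uniform Rewards.} The two folds need not be independent when the data are sequential. For that case we use an algorithm without a split. For each power of two $1\le t\le n$, set
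\[
\Lambda_t=H+\log(20N/\delta)+2\log\log_2(2t),\qquad \beta_t=4\sqrt{\Lambda_t/t}+8\Lambda_t/t,\qquad \widehat v_i^{\,t}=X_i(t)/t.
\]
Let $\widehat\theta_t$ be the unique real root of $\max_{|S|=K}\sum_{i\in S}(r_i-\theta)_+\widehat v_i^{\,t}=\theta+\beta_t$. Let $\widehat S_t=S^{\widehat\theta_t}$ for a set $S$ attaining this maximum. Output the $\widehat S_t$ with the largest $\widehat\theta_t$.

\begin{theorem}[Sub-Optimality Gap for Sequential Data]\label{thm:seq}
Let $\Lambda=\Lambda_{\max\{1,n_{(1)}\}}$, defined by the formula above. For sequential data, with probability at least $1-\delta$, this output has gap $\lesssim\sqrt{KV\Lambda/n_{(1)}}$. If $r\equiv1$, its gap is $\lesssim\sqrt{\Lambda/n_{(1)}}$, whatever the value of $V$.
\end{theorem}

The proof is in Appendix~\ref{app:seq}. Other uniform rewards reduce to $r\equiv1$ by scaling. For $N\ge2K$, both bounds match Theorem~\ref{thm:lower} apart from the additive $\log\log n_{(1)}$ in $\Lambda$.

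\section{Proof of Lower Bound Results}\label{sec:lower}

In every construction, a logged assortment contains at most one item whose attraction $x$ varies between instances. Let $W-1$ be the total attraction of its companions, and let $P_x$ be the law of one choice. The item is bought with probability $x/(x+W)$. Given that it is not bought, the law of the choice does not depend on $x$. Bounding KL divergence by $\chi^2$ divergence therefore gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_x\|P_{x'})\le\frac{W(x-x')^2}{x'(x+W)^2}\le\frac{(x-x')^2}{x'W},\qquad \mathrm{TV}(P_x,P_{x'})\le\frac{|x-x'|}W.
\end{equation}
We use Pinsker's inequality and the Bretagnolle--Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$; see~\cite{tsy}. Items not mentioned in a construction have $r_i=v_i=0$.

\subsection{The Cost of Finding the Threshold}

Let $r_1=1$ and $v_1=\frac12\pm\Delta$, where $\Delta=\frac18\min\{1,\sqrt{KV\log(1/\delta)/\nu_1}\}$. Items $2,\dots,K$ have reward $\frac13$ and attraction $V$. Log $[K]$ a total of $\nu_1$ times, and log each of $2,\dots,K$ alone $\nu_K$ times. Both instances belong to the class.

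We may assume that the output lies in $[K]$ and contains item $1$, since this only increases revenue. If its other items have total attraction $u$, its revenue is $\frac13\pm\frac{2\Delta/3}{3/2\pm\Delta+u}$. Compare it with $u=0$ under the plus sign and with $u=(K-1)V\ge1$ under the minus sign. The two gaps sum to at least
\[
\frac{2\Delta}3\Big(\frac1{3/2+\Delta}-\frac1{5/2-\Delta}\Big)\ge\frac\Delta{12}.
\]
By \eqref{eq:kl} with $W\ge KV/2$, the divergence between the two data laws is at most $32\nu_1\Delta^2/(KV)\le\frac12\log(1/\delta)$. So in one instance the gap is at least $\Delta/24$ with probability at least $\sqrt\delta/4>\delta$. This proves \eqref{eq:lb1}.

\subsection{The Cost of Selection}\label{sec:sel}

If $m\le1$, then $\rho^2H\le1$, and both \eqref{eq:lb2} and \eqref{eq:lb3} follow from \eqref{eq:lb1}. So assume $m\ge2$. Following~\cite{han}, we dilute the data with zero-reward \emph{distractors}. We use $d=\lfloor m/2\rfloor\le K-1$ of them, each with attraction $V$, so that $W=1+dV\ge mV/3$. All other items in the next two constructions have reward $1$. We may assume that the output $\widehat S$ consists of exactly $K$ reward-one items. Whenever $v(S^\star)\le4$,
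\begin{equation}\label{eq:def}
\SubOpt(\widehat S)\ge\big(v(S^\star)-v(\widehat S)\big)/25 .
\end{equation}

To prove \eqref{eq:lb2}, we may assume that $H$ exceeds a large absolute constant, since otherwise \eqref{eq:lb1} suffices. Take $M=N-d$ reward-one items and log each $\nu$ times with all the distractors. Put $q=\min\{K,M-K\}\in[m/2,m]$ and $x=M/q\ge\max\{2,N/(2m)\}$. Then $q\log x\gtrsim H$. As in~\cite{cw}, draw $S^\star$ uniformly among the $K$-subsets of these items. Give attraction $(1+\Delta)/K$ to its members and $1/K$ to the rest, where
\[
\Delta^2=\min\{1,\,KW\log x/(8\nu)\}.
\]

Consider the reference instance in which all $M$ attractions equal $1/K$ if $q=K$, and $(1+\Delta)/K$ otherwise. Each instance differs from it in $q$ items. By \eqref{eq:kl}, the mutual information $\mathcal I$ between $S^\star$ and the data is at most $q\nu\Delta^2/(KW)\le\frac18q\log x$. For a fixed output, the fraction of sets $S^\star$ with $|S^\star\setminus\widehat S|\le q/50$ is
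\[
p=\binom Mq^{-1}\sum_{k\le q/50}\binom qk\binom{M-q}k\le x^{-q}(50e)^{q/50}(50ex)^{q/50}\le x^{-q/2}.
\]
Fano's inequality for approximate recovery~\cite{dw} bounds the probability of this event by $(\mathcal I+\log2)/\log(1/p)$, which is at most $1/2$ for large $H$. By \eqref{eq:def}, the gap is $\gtrsim q\Delta/K$ with probability at least $1/2$. Since $q/K\ge\rho/2$ and $W\log x\gtrsim VH$, this proves \eqref{eq:lb2}.

\subsection{Unequal Coverage}

Fix $j\le m$. Put $q=\lceil j/2\rceil$ and $g=1+\lfloor\lceil m/2\rceil/q\rfloor\ge2$, so that $m/2\le qg\le2m$. Besides the distractors, take $K-q$ items of attraction $2/K$, each logged alone $\nu_K$ times. Take also $q$ groups of $g$ items, each item logged $\nu_j$ times with the distractors. This uses at most $K+m\le N$ items. Independently in each group, one uniformly chosen \emph{planted} item has attraction $1/K+\Delta$, and the others have attraction $1/K$. Here
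\[
\Delta=\min\Big\{\frac g{4K},\ \frac18\max\Big\{\sqrt{\frac W{K\nu_j}},\frac W{\nu_j}\Big\}\Big\}.
\]
All these attractions are at most $1$. The optimal assortment consists of the planted items and the $K-q$ items logged alone. Hence the instance is in the class, and $v(S^\star)\le3$.

By \eqref{eq:kl}, lowering one planted attraction to $1/K$ changes the data law by at most $\min\{\Delta\sqrt{K\nu_j/W},\,\nu_j\Delta/W\}\le1/8$ in total variation. After this change, the data are independent of which item of that group $G$ was planted. Passing to the changed law and back, the planted item of $G$ lies in $\widehat S$ with probability at most $\frac14+\E|\widehat S\cap G|/g$.

Let $\widehat S$ contain $Y\ge q$ group items, of which $F$ are planted. Then $\E F\le q/4+\E Y/g$. The deficit $\mathcal D=v(S^\star)-v(\widehat S)=\Delta(q-F)+(Y-q)/K$ therefore satisfies, for every algorithm,
\[
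\E\mathcal D\ge\Delta q\Big(\frac34-\frac1g\Big)+(\E Y-q)\Big(\frac1K-\frac\Delta g\Big)\ge\frac{\Delta q}4.
\]
Replace any output having $(Y-q)/K>\Delta q$ by a fixed set with $Y=q$. This only lowers $\mathcal D$ and ensures $\mathcal D\le2\Delta q$. It follows that $\PP(\mathcal D>\Delta q/8)\ge1/16>\delta$. Now \eqref{eq:def} gives \eqref{eq:lb3}.

\subsection{The Uniform-Reward Setting}

For $N\ge2K$, run the construction of Section~\ref{sec:sel} with $d=0$, so that $W=1$, $q=K$ and $x=N/K$. For large $H$ it gives a gap $\gtrsim\min\{1,\sqrt{H/\nu}\}$. For any $H$, let $S^\star$ instead be one of two disjoint sets, and take $\Delta=\min\{1,\frac12\sqrt{\log(1/\delta)/\nu}\}$. The divergence is at most $2\nu\Delta^2\le\frac12\log(1/\delta)$. By \eqref{eq:def}, the two gaps of any output sum to at least $\Delta/25$. The Bretagnolle--Huber inequality completes the proof of Theorem~\ref{thm:lower}. \qed

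\section{Conclusion}

Separating threshold estimation from item selection gives the exact minimax rate under optimal item coverage. It also yields polynomial gains when the capacity is large or the coverage is uneven. Two refinements remain open: the logarithms for general profiles, and the exact rates for sequential data and for uniform rewards, notably when $N<2K$. We have not optimized the numerical constants or tested the algorithms empirically.

\appendix

\section{Proof of Upper Bound Results}

Write $w^\star=w^{\theta^\star}$. By \eqref{eq:id}, $w^\star(S)\le\theta^\star\le1$ whenever $|S|\le K$. Averaging over $S$ gives $w^\star([N])\le N/K$. Since $\sum_{i\in S^\star}(r_i-\theta^\star)v_i=\theta^\star$, we also have $w^\star(S^\star)=\theta^\star$. Deleting the items with $w_i^\star=0$ from $S^\star$ preserves optimality and does not increase the bounds to be proved. So we assume $\theta^\star>0$ and $w_i^\star>0$ on $S^\star$. Put $D=1+v(S^\star)$.

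\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Call item $i$ \emph{active} in round $k$ if it is offered and fewer than $h_i$ of its earlier offers ended in no purchase. Let $T_k$ be the set of active items of $T$, which is determined before $i_k$ is drawn. With $c_i=a_i/h_i$,
\[
\xi=\sum_k\sum_{i\in T_k}c_i\big(\one\{i_k=i\}-v_i\one\{i_k=0\}\big).
\]
This is a sum of martingale differences, so $\E\xi=0$.

Put $b_i=v_i(e^{\lambda c_i}-1)$ and $\psi_i=\lambda w_i/h_i+4\lambda^2w_i/h_i^2$. Since $|\lambda c_i|\le1/8$ and $a_i\le1$,
\[
b_i\le\lambda w_i/h_i+\lambda^2w_i/h_i^2,\qquad |b_i|\le\tfrac98|\lambda|w_i/h_i .
\]
As $w(T)\le2$, we get $|b(T_k)|\le1/2$. By Cauchy--Schwarz, $b(T_k)^2\le3\lambda^2\sum_{i\in T_k}w_i/h_i^2$. Hence
\[
-\log(1-b(T_k))\le b(T_k)+b(T_k)^2\le\psi(T_k).
\]
The factor $F_k=\exp\big(\sum_{i\in T_k}[\lambda c_i\one\{i_k=i\}-\psi_i\one\{i_k=0\}]\big)$ therefore has conditional mean
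\[
1+\frac{b(T_k)+e^{-\psi(T_k)}-1}{1+v(S_k)}\le1.
\]
Item $i$ is active in exactly $\min\{Z_i,h_i\}$ no-purchase rounds. Thus $\prod_kF_k\ge\exp(\lambda\xi-4\lambda^2\sum_{i\in T}w_i/h_i)$, which proves the moment bound.

Write $w=w(T)$ and $y=x/h$. The tail bound is trivial if $w=0$, and otherwise follows from Chernoff's method with $|\lambda|=\min\{h/8,\frac12\sqrt{xh/w}\}$. Statement \eqref{eq:U} follows from $\widehat w(T)\le w+\xi$ and $w+4\sqrt{wy}+8y\le(\sqrt w+3\sqrt y)^2$.

For \eqref{eq:L}, if $w>2$, first scale the weights down so that $w=2$; this only lowers $\widehat w(T)$. When all $Z_i\ge h_i$, we have $\widehat w(T)=w+\xi$. The claim is trivial if $\sqrt w<6\sqrt y$. Otherwise it follows from $w-4\sqrt{wy}-8y\ge(\sqrt w-6\sqrt y)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We apply Lemma~\ref{lem:conc} to fold $A$ conditionally on the split. We apply it to fold $B$ conditionally on the split, fold $A$ and the random sets, which together fix all lists and all horizons $h_i$.

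Let $\epsilon=\epsilon_0$ if at most $K$ items have $r_i>\theta^\star$, and $\epsilon=\epsilon_0+\min\{\rho,\epsilon_1,\epsilon_2\}$ otherwise. We may assume $\epsilon<\infty$. Fix a sufficiently large absolute constant $C_0$, and let $\eta_0$ be the power of two in $[C_0\epsilon,2C_0\epsilon)$. The theorem is trivial if $\eta_0>10^{-4}$ or $\theta^\star<111\eta_0$. Otherwise let $\theta_0$ be the multiple of $\eta_0$ in $(\theta^\star-111\eta_0,\theta^\star-110\eta_0]$.

\begin{lemma}\label{lem:sound}
Fix $\Gamma>0$. With probability at least $1-e^{-\ell}$, every accepted triple with $\theta-\eta\ge\theta^\star-\Gamma$ satisfies $R(S^\theta)\ge\theta^\star-2\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:complete}
With probability at least $1-11e^{-\ell}$, some triple $(\eta_0,\theta_0,S)$ is accepted.
\end{lemma}

Taking $\Gamma=112\eta_0$ gives $\SubOpt(\widehat S)\le224\eta_0\lesssim\epsilon$ with probability at least $1-12e^{-\ell}\ge1-\delta$. \qed

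\subsection{Proof of Lemma~\ref{lem:sound}}

Call a listed triple \emph{bad} if $\theta-\eta\ge\theta^\star-\Gamma$ and $R(S^\theta)<\theta^\star-2\Gamma$. A bad triple has $R(S^\theta)<\theta$, so \eqref{eq:id} gives $w^\theta(S)\le R(S^\theta)<\theta^\star-2\Gamma$. For each $\eta$, number the grid points with $\theta-\eta\ge\theta^\star-\Gamma$ in increasing order by $j=1,2,\dots$.

Apply Lemma~\ref{lem:conc} in fold $B$ to $T=\{i\in S:h_i\ge t_\eta\}$ with weights $(r_i-\theta)_+$. Acceptance of a bad triple requires
\[
\xi\ge\theta+\eta-w^\theta(S)\ge z\eta,\qquad z:=j+\Gamma/\eta\ge1.
\]
Put $\sigma=t_\eta\sum_{i\in T}w_i^\theta/h_i\le1$, $\lambda=\eta t_\eta/8$ and $\phi(y)=e^y-1-y\ge0$. From $\E\xi=0$, \eqref{eq:mgf} and convexity,
\[
\E\phi(\lambda\xi)\le e^{20\ell\sigma}-1\le\sigma e^{20\ell}.
\]
Also $\phi(\lambda z\eta)=\phi(40\ell z)\ge\frac12e^{40\ell z}$. By Markov's inequality, the triple is accepted with probability at most $2\sigma e^{-20\ell z}$.

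The factor $\sigma$ lets us sum over all accuracies without paying for their number. For $\eta\le\Gamma$, use $\sigma\le1$ and $\sum_{\eta\le\Gamma}e^{-20\ell\Gamma/\eta}\le1$. For $\eta>\Gamma$ we have $\theta>\theta^\star$, and so
\[
\sigma\le\sigma_\eta:=\sum_{i:\,h_i\ge t_\eta}w_i^\star\,t_\eta/h_i .
\]
Successive values of $t_\eta$ differ by a factor $4$, so $\sum_\eta\sigma_\eta\le\frac43w^\star([N])\le\frac43e^\ell$. Summing over $j$, $\eta$ and the lists, the total probability is at most $4(\ell+3)(1+\frac43e^\ell)e^{-20\ell}\le e^{-\ell}$. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

Write $\eta=\eta_0$, $\theta=\theta_0$ and $t=t_{\eta}$, and let $\tau,s$ be the corresponding values in Algorithm~\ref{alg}. Put $\mu_i=\sum_k\one\{i\in S_k\}/(1+v(S_k))$. For $i\in S^\star$,
\begin{equation}\label{eq:mu1}
\mu_i\ge\frac{n_{(1)}}{2KV}=\frac\ell{2\epsilon_0^2}\ge\frac{C_0^2\,t}{640}.
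\end{equation}
In particular $t\le n$, so the algorithm visits $(\eta,\theta)$.

Call $i$ \emph{regular} if $Z_i^A,Z_i^B\in[\mu_i/4,\mu_i]$. Each of these counts is a sum of independent Bernoulli variables with total mean $\mu_i/2$. By Chernoff's bound, $i$ is irregular with probability at most $4e^{-\mu_i/16}$. A regular item with $\mu_i\ge16t$ satisfies
\begin{equation}\label{eq:reg}
t\le h_i\le Z_i^B.
\end{equation}

\paragraph{Case 1: at most $K$ items have $r_i>\theta^\star$, or $\rho\le\eta$.}
In the first situation, the top $K$ items by reward contain $S^\star$. In the second, a random $K$-set $S$ has $\E\, w^\star(S^\star\setminus S)\le(N-K)/N\le\eta$, and we apply Markov's inequality to each of the $\ell$ draws. Either way, with probability at least $1-3^{-\ell}$, the list contains a set $S$ with $w^\star(S\cap S^\star)\ge\theta^\star-3\eta$. Take the first such set.

By Markov's inequality and \eqref{eq:mu1}, the irregular items of $S^\star$ have total $w^\star$-weight at most $\eta$, except with probability $4e^{-t}/\eta\le e^{-\ell}$. Apply \eqref{eq:mgf} in fold $B$ to $\{i\in S\cap S^\star:h_i\ge t\}$, with weights $r_i-\theta^\star$ and $\lambda=-\eta t/8$. This gives $\xi\ge-\eta$ except with probability $e^{-20\ell}$. By \eqref{eq:reg}, the test statistic is at least $\xi$ plus the $w^\star$-weight of the regular items of $S\cap S^\star$. It is therefore at least $\theta^\star-5\eta\ge\theta+\eta$, and $S$ is accepted.

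\paragraph{Case 2: more than $K$ items have $r_i>\theta^\star$, and $\rho>\eta$.}
Now $m\ge1$ and $\min\{\epsilon_1,\epsilon_2\}\le\epsilon\le\rho/C_0$. Whichever term attains the minimum, this implies $n_{(1)}\ge C_0KV\log N$. Together with \eqref{eq:mu1}, for large $C_0$,
\begin{equation}\label{eq:mu2}
\mu_i\ge C_0L/4\quad\text{and}\quad\mu_i\ge16\tau\qquad(i\in S^\star).
\end{equation}

At most $N-K$ items outside $S^\star$ have positive attraction. This is clear if $|S^\star|=K$. If $|S^\star|<K$, optimality forces $w_i^\star=0$ outside $S^\star$, so such items have $r_i\le\theta^\star$, and there are fewer than $N-K$ of those. Consequently $1+v(S_k)\le D+mV$ for every $k$. Writing $w=w^\theta$, we obtain
\begin{equation}\label{eq:mu3}
\mu_i\ge\frac{n_i}{D+mV},\qquad w(S^\star)=\theta+(\theta^\star-\theta)D\ge\theta+110\eta D.
\end{equation}

Let $G=\{i:\mu_i\ge\tau\}\supseteq S^\star$ and $\widetilde w_i=w_i\one\{i\in G\}$. Let $\mathcal E$ be the event that all items of $G$ are regular and $Z_i^A<\tau$ outside $G$. Chernoff's bound gives $\PP(\mathcal E^c)\le4Ne^{-\tau/16}\le4e^{-\ell}$. On $\mathcal E$, both $I$ and $J$ vanish outside $G$.

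Let $S$ be the top $K$ items by $I$ if $\epsilon_1\le\epsilon$ and $D\le mV$. Otherwise let $S$ be the top $K$ items by $J$. We claim that on $\mathcal E$, outside an event of probability $6e^{-\ell}$,
\begin{equation}\label{eq:claim}
\widetilde w(S)\ge\theta+2\eta.
\end{equation}
Since $\theta+2\eta\le1$, we need only consider outcomes with $\widetilde w(S)\le1$. Put $O=S^\star\setminus S$, so that $|O|\le m$. Let $U$ consist of the $|O|$ items of $S$ with the smallest $\widetilde w_i$. Then $\widetilde w(U)\le\rho$. Since $|S\setminus S^\star|\ge|O|$,
\[
\widetilde w(S)\ge w(S^\star)-w(O)+\widetilde w(U).
\]
By \eqref{eq:mu3}, it suffices to show that $w(O)-\widetilde w(U)\le108\eta D$.

\emph{Selection by $I$.} For $i\in S^\star$, \eqref{eq:mu3} gives $\mu_i\ge n_{(1)}/(2mV)=\rho H/(2\epsilon_1^2)\ge C_0^2\rho H/(2\eta^2)$. With \eqref{eq:mu2}, this yields $\mu_i\ge4s$, so $Z_i^A\ge s$ on $\mathcal E$.

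Apply \eqref{eq:U} and \eqref{eq:L} in fold $A$, with horizon $s$ and $x=H+\ell$, to all subsets of $G$ of size at most $m$. The failure probability is at most $2e^{-\ell}$. The definition of $s$ gives $y:=x/s\le\eta^2/\rho\le\eta$. Because $I(O)\le I(U)=I(U\cap G)$,
\[
\sqrt{\min\{w(O),2\}}\le\sqrt{\widetilde w(U)}+9\sqrt y<\sqrt2 .
\]
Hence $w(O)-\widetilde w(U)\le18\sqrt{\rho y}+81y\le99\eta$.

\emph{Selection by $J$.} On $\mathcal E$, the horizon $u_i$ of each $i\in G$ is one of the three powers of two in $(\mu_i/8,\mu_i]$. Apply \eqref{eq:U} and \eqref{eq:L} in fold $A$, with $x=L$, to each such item and horizon. The failure probability is at most $6e^{-\ell}$.

Let $j\in S$ minimize $\widetilde w_j$, so that $\widetilde w_j\le1/K$. Each $i\in O$ has $Z_i^A\ge\tau$, and therefore
\[
\sqrt{\min\{w_i,2\}}-9\sqrt{8L/\mu_i}\le J_i\le J_j\le\sqrt{\widetilde w_j}.
\]
By \eqref{eq:mu2}, this forces $w_i<2$ for large $C_0$. Squaring and summing gives
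\[
w(O)-\widetilde w(U)\le648\,\Sigma,\qquad \Sigma:=\sum_{i\in O}\Big(\sqrt{\frac L{K\mu_i}}+\frac L{\mu_i}\Big).
\]
If $\epsilon_2\le\epsilon$, then $\mu_i\ge n_i/(2DmV)$ gives $\Sigma\le2D\epsilon$. Otherwise $\epsilon_1\le\epsilon$ and $D>mV$. Then $\mu_i\ge n_{(1)}/(2D)$, so $\Sigma\le2D(\sqrt{\rho z}+z)$ with $z=mL/n_{(1)}$. From $L\le H+\ell$ we get $\rho z\le\epsilon_1^2+\epsilon_0^2\le2\epsilon^2$, and hence $z\le2\epsilon^2/\rho\le\epsilon$. In both situations $\Sigma\le5D\eta/C_0$. This proves \eqref{eq:claim}.

\emph{Validation.} Apply \eqref{eq:L} in fold $B$ to $T=\{i\in S\cap G:h_i\ge t\}$ with $x=\ell$. On $\mathcal E$, \eqref{eq:reg} shows that $T=S\cap G$ and that $Z_i^B\ge h_i$ on $T$. By \eqref{eq:claim}, the test statistic is at least
\[
\big(\sqrt{\theta+2\eta}-6\sqrt{\ell/t}\big)_+^2\ge\theta+2\eta-12\sqrt{\ell/t}\ge\theta+\eta .
\]
The total failure probability is at most $(4+6+1)e^{-\ell}$. \qed

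\subsection{Proof of Theorem~\ref{thm:seq}}\label{app:seq}

Let $B$ be a sum of adapted Bernoulli variables, and let $P$ be the sum of their conditional means. Both $e^{P/2-B}$ and $e^{B-2P}$ have mean at most $1$. So each of
\begin{equation}\label{eq:bern}
B\ge P/2-x,\qquad B\le2P+x
\end{equation}
fails with probability at most $e^{-x}$. There are at most $2Ne^H$ sets of the form $S^\theta$ with $|S|=K$. For each $t$, we use one tail bound for each such set and at most $2K+2$ further bounds, all with $x=\Lambda_t$. They hold for all $t$ simultaneously, except with probability $6Ne^H\sum_te^{-\Lambda_t}\le\delta$.

\paragraph{Pessimism.} Let $T$ be one of these sets, with $r_i\ge R(T)$ for all $i\in T$. The weights $a_i=r_i-R(T)$ give $w(T)=R(T)\le1$. By \eqref{eq:mgf},
\[
\sum_{i\in T}(r_i-R(T))\,\widehat v_i^{\,t}\le R(T)+\beta_t.
\]
If $R(\widehat S_t)<\widehat\theta_t$, this would apply to $T=\widehat S_t$, whose left side is at least $\widehat\theta_t+\beta_t$. That is a contradiction. So $R(\widehat S_t)\ge\widehat\theta_t$, and the gap of the output is at most $\theta^\star-\widehat\theta_t$ for every $t$.

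\paragraph{General rewards.} Put $\widehat D_t=1+\widehat v^{\,t}(S^\star)$. If $t\le\min_{i\in S^\star}Z_i$, then \eqref{eq:mgf} gives
\begin{equation}\label{eq:seq}
\sum_{i\in S^\star}(r_i-\theta^\star)\,\widehat v_i^{\,t}\ge\theta^\star-\beta_t,\qquad\text{and hence}\qquad \widehat\theta_t\ge\theta^\star-2\beta_t/\widehat D_t.
\end{equation}
Let $W=1+\max_{|S|\le K}v(S)\le2KV$. By \eqref{eq:bern}, $Z_i\ge n_{(1)}/(2W)-\Lambda_1$ on $S^\star$. Suppose $n_{(1)}\ge C_1W\Lambda$ for a large absolute constant $C_1$. Then \eqref{eq:seq} applies to the power of two $t\in(n_{(1)}/(8W),n_{(1)}/(4W)]$. For this $t$, we have $\beta_t\le1/2$ and $\beta_t\lesssim\sqrt{W\Lambda/n_{(1)}}$. This proves the first bound, which is trivial when $n_{(1)}<C_1W\Lambda$.

\paragraph{Uniform rewards.} Here $W=D$ and $r_i-\theta^\star=1/D$. If $n_{(1)}\ge C_1D\Lambda$, the first inequality in \eqref{eq:seq} reads $\widehat D_t\ge D(1-\beta_t)\ge D/2$. The gap is then at most $4\beta_t/D\lesssim\sqrt{\Lambda/n_{(1)}}$.

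It remains to treat $128\Lambda\le n_{(1)}<C_1D\Lambda$, as the bound is trivial for smaller $n_{(1)}$. Take the power of two $t\in[64\Lambda,128\Lambda)$. Then $\Lambda_t\le\Lambda$ and $\beta_t\le1$, so $\widehat\theta_t\ge1-2/\widehat D_t$.

Let $\mu_i'$ be the sum of the no-purchase probabilities over the rounds in which $i\in S^\star$ is active for horizon $t$. If $Z_i<t$, then $\mu_i'\ge n_{(1)}/D$. If $Z_i\ge t$, then \eqref{eq:bern} gives $\mu_i'\ge t/4$. In both cases $\mu_i'\ge\kappa t$, where $\kappa=n_{(1)}/(C_1Dt)\le1$. The count $\sum_{i\in S^\star}X_i(t)$ is a Bernoulli sum with $P=\sum_{i\in S^\star}v_i\mu_i'$. By \eqref{eq:bern},
\[
\widehat D_t\ge1+\tfrac12(D-1)\kappa-\Lambda_t/t\ge\tfrac12D\kappa\gtrsim n_{(1)}/\Lambda.
\]
The gap is at most $2/\widehat D_t\lesssim\Lambda/n_{(1)}\le\sqrt{\Lambda/n_{(1)}}$. \qed

\section{Proof of Proposition~\ref{prop:prb}}\label{app:prb}

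We recall PRB from~\cite{han}. Let $X_i$ count all purchases of $i$, and put $\tau_i=X_i+Z_i$ and $\widehat p_i=X_i/\tau_i$. PRB maximizes revenue under the attractions $\underline v_i=\underline p_i/(1-\underline p_i)$, where
\[
\underline p_i=\Big(\widehat p_i-\sqrt{2\widehat p_i(1-\widehat p_i)\log(1/\delta)/\tau_i}-\log(1/\delta)/\tau_i\Big)_+.
\]
Let $N=2q$ and $\gamma=q/(8\sqrt n)$. Items $i\le q$ have $r_i=1$ and $v_i=1/q$. The others have $r_i=\frac12-\gamma$ and $v_i=1$. Then $S^\star=[q]$ and $\theta^\star=\frac12$.

Let $n\to\infty$. For $i\le q$, the law of large numbers gives, in probability,
\[
\sqrt n\,(X_i/Z_i-\underline v_i)\to\sqrt{2v_i(1+v_i)(q+2)\log(1/\delta)}\ge\sqrt2 .
\]
By the delta method, $\sqrt n\,(\sum_{i\le q}X_i/Z_i-1)$ converges to a centered normal law. So for large $n$, with probability at least $1/2$, all $\underline v_i$ are positive and $\underline v([q])\le1-q/\sqrt n$.

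On this event, the revenue of $[q]$ under $\underline v$ is at most $\frac12-q/(4\sqrt n)<\frac12-\gamma$. The revenue of $[N]$ under $\underline v$ is a weighted average of that value and $\frac12-\gamma$, so it lies strictly below every reward. Hence $[N]$ is the unique maximizer and PRB outputs it. Its true gap is $q\gamma/(q+2)\ge N/(48\sqrt n)$. \qed

\end{document}
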